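# Limits of Frequency Truncation for Quantum Neural Networks with Noisy Data Re-uploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise on the encoding gates of a quantum neural network damps the high frequencies of its output, so a truncated Fourier series can stand in for the network. The size of this series has the inverse noise rate $1/\gamma$ in its exponent. Here we ask how far any classical representation can lower that exponent. We consider $l$ independent uniform features, each uploaded at most $r$ times by Pauli rotations with axis-aligned noise of rate $0<\gamma\le 1/20$. All other gates are arbitrary and may be noiseless. For large $l$ and small $\varepsilon$, write $l^{\alpha\ln(1/\varepsilon)}$ for the Boolean circuit size needed to reproduce every such network to mean-square error $\varepsilon$. Truncation gives $\alpha\le r/(4\gamma)$. For $r\ge3$ we prove unconditionally that this is optimal up to a universal factor, and that the factor tends to one as $r\to\infty$ and $\gamma\to0$. For $r=2$, if the two uploads of each feature are consecutive, the optimal exponent is instead $\Theta(\gamma^{-1/2})$. It is attained by tensor trains, which we show to exist but do not construct efficiently. Under an exponential average-case hardness assumption and for small $\gamma$, even networks of polynomial size require classical circuits of size $\varepsilon^{-\Omega(r/\gamma)}$ for $r\ge3$ and $\varepsilon^{-\Omega(1/\sqrt\gamma)}$ for $r=2$.

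## I. Introduction

Quantum neural networks (QNNs) encode classical data in rotation angles and return the expectation value of an observable. Their output is a trigonometric polynomial of the data, and uploading each feature several times enlarges its spectrum [1,2]. Once a network is trained, one may ask for a *classical surrogate*, a classical model that makes the same predictions [3]. Surrogates have been built from Fourier series and from tensor networks [3–5]. When all $l$ inputs enter through a suitably random product state, size $l^{O(\log(1/\varepsilon))}$ suffices for mean-square error $\varepsilon$ [6,7]. For general noiseless networks on discrete data, small surrogates are excluded under cryptographic assumptions [8].

Noise offers a general route to surrogates. Fontana *et al.* [9] and Shao *et al.* [10] simulate noisy variational circuits by truncating their Pauli-path expansions. Lu *et al.* [11] show that Pauli noise aligned with the rotation axes multiplies the Fourier mode $\omega$ by $(1-2\gamma)^{\|\omega\|_1}$ when each angle is used once. For Clifford circuits with independently parameterized rotations, they obtain an average-case simulation whose cost scales as $\varepsilon^{-O(1/\gamma)}$. They also single out the regime where only the encoding gates are noisy, and study it numerically with a re-uploaded input. Liao *et al.* [12] use a similar frequency cutoff to learn surrogates from hardware data.

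In these noise-based bounds, $1/\gamma$ appears in the exponent. Pauli-path truncation is known to fail for correlated angles [9] and for certain fixed circuits [13], but those results concern one algorithm. To our knowledge, no noise-dependent lower bound for arbitrary surrogates has been published. Is the exponent $1/\gamma$ a weakness of truncation, or a property of the functions that noisy networks compute?

In this work we study this question for re-uploading networks with noisy encoding gates. The answer depends on the number $r$ of uploads per feature.

*Three or more uploads*—We construct networks for which no surrogate improves the exponent of truncation by more than a universal factor. With many uploads and weak noise, even its leading constant is optimal. The construction accumulates weak signals from many features in one quantum pointer, without measuring any feature separately.

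*Two uploads*—If the two uploads of each feature are consecutive, the exponent can be reduced to order $\gamma^{-1/2}$ and no further. No frequency cutoff achieves this. The improvement comes from a hypercontractive inequality whose strength is of order $\sqrt\gamma$.

Our networks may contain fixed non-Clifford gates, and we average only over the inputs. The lower bounds therefore limit extensions of the simulation theorem of Ref. [11] to trained re-uploading networks. They do not apply to the Clifford circuits with independent angles covered by that theorem.

Section II gives the model, the constructions and the theorems, and Section III lists what remains open. The Supplementary Material completes the proofs.

## II. Results

Section II A fixes the model and records what truncation achieves. Sections II B and II C treat $r\ge3$ and $r=2$, and Section II D treats networks of polynomial size. Throughout,
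$$0<\gamma\le\tfrac1{20},\qquad \lambda=1-2\gamma,\qquad \mu=\sqrt{1-\lambda^2}=2\sqrt{\gamma(1-\gamma)} .$$

### A. Classical Surrogates and Frequency Truncation

*Circuit model.* The input $x$ is uniform on the torus $\mathbb T^l$, and function norms refer to this measure. A network acts on a fixed state of any number of qubits. It applies input-independent channels and *uploads* $e^{-ix_jP/2}$, where $P$ is a Pauli word. Its output is $f(x)=\operatorname{Tr}[O\rho(x)]$, where $\rho(x)$ is the final state and $\|O\|\le1$. Trained parameters are part of the fixed channels.

An *$r$-upload network* uploads each feature at most $r$ times. It is *block-ordered* if no upload of another feature occurs between two uploads of the same feature. Arbitrary fixed channels may still separate them.

*Noise model.* As in Ref. [11], each upload is followed by $\rho\mapsto(1-\gamma)\rho+\gamma P\rho P$. We call an occurrence of $P$ a *flip*.

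*Surrogates.* A surrogate is a Boolean circuit of fan-in two. It reads a fixed number of leading binary digits of each $x_j/2\pi$ and outputs a number $\tilde f(x)\in[-1,1]$. Its size counts inputs, gates and outputs, and its error is $\|f-\tilde f\|_2^2$. The time spent finding it is unrestricted.

Let $S_r(l,\gamma,\varepsilon)$ be the least size that achieves error at most $\varepsilon$ for every $r$-upload network. We study the exponent $\alpha_r$ given by the ratio
$$\frac{\ln S_r(l,\gamma,\varepsilon)}{\ln l\,\ln(1/\varepsilon)}\qquad\text{as } l\to\infty\text{ and then }\varepsilon\to0 .$$
Lower bounds on $\alpha_r$ refer to the iterated lower limit, and upper bounds to the iterated upper limit. The exponent for block-ordered networks is $\alpha_r^{\rm b}$.

Truncation extends to re-uploading by a standard device of noisy metrology [14,15]. The noise channel is equivalent to adding to each rotation angle an independent centered Gaussian of variance $\sigma^2=2\ln(1/\lambda)$. If $x_j$ is uploaded $r_j\ge1$ times, the mean of its shifts has variance $\sigma^2/r_j$ and is independent of the deviations from that mean. Hence $f$ is a Gaussian convolution of a function $g$ with $|g|\le1$, and
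$$|\hat f(\omega)|\le\lambda^{\|\omega\|_2^2/r}|\hat g(\omega)|,\qquad \sum_{\|\omega\|_1>\eta}|\hat f(\omega)|^2\le\lambda^{2\eta/r}\le e^{-4\gamma\eta/r}.$$
Take $\eta=\lceil r\ln(4/\varepsilon)/(4\gamma)\rceil$. At most $(2l+1)^\eta$ modes remain, and evaluating each to sufficient precision costs $\operatorname{poly}(l,\eta)$ gates. Thus
$$\alpha_r\le\frac r{4\gamma}. \tag{1}$$

### B. Optimality of Truncation for Three or More Uploads

#### 1. Probes

The lower bounds are built from circuits that handle a single feature $x$. A *probe* acts on a finite ancilla with initial vector $\psi_0$ and on a pointer with momentum $p$. It consists of fixed ancilla unitaries, noisy uploads of $x$ on the ancilla, and *kicks* $e^{-ipH}$, where $H$ is a Hermitian operator on the ancilla.

Kicking one pointer at several times is the multi-time measurement of Refs. [16,17]. We use it to imprint a weak phase proportional to $\cos x$, as is also done in quantum signal processing [18].

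Set $s_i=-1$ if the $i$th upload is flipped and $s_i=1$ otherwise, so that $\mathbb Es_i=\lambda$. For each kick, let $V_H$ be the product of the gates and flips that precede it, with earlier kicks omitted. Define
$$A=\sum_{\text{kicks}}V_H^\dagger HV_H,\qquad h(x)=\mathbb E_s\langle\psi_0|A|\psi_0\rangle,\qquad \beta=\frac{\operatorname{Var}_x h}{\mathbb E_{x,s}\|(A-h(x))\psi_0\|^2}.$$
We call $\beta$ the *signal-to-noise ratio* of the probe. If $\mathbb Eh=0$, then
$$\frac{\beta}{1+\beta}=\frac{\|h\|_2^2}{\mathbb E\|A\psi_0\|^2}. \tag{2}$$

Running $R$ copies of a probe on separate ancillas multiplies $h$ by $R$. It multiplies the denominator of $\beta$ by $R$, because the cross terms vanish for each fixed $x$. So $R$ copies have ratio $R\beta$.

The following proposition, proved in Supp. I, turns any probe into a lower bound.

**Proposition 1.** *Suppose a probe with at most $r$ uploads has ratio $\beta\in(0,\infty)$, and let $0<a<1/\ln(1+1/\beta)$. There is a constant $C$ with the following property. If $k=\lfloor a\ln(1/(4\varepsilon))\rfloor\ge1$ and $l\ge Ck$, then some block-ordered $r$-upload network requires, for error $\varepsilon$, a surrogate size $S$ with*
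$$S\ln S=\Omega\!\left(\varepsilon\,\Big(\frac{l}{Ck}\Big)^{k}\right).$$
*In particular, $\alpha_r^{\rm b}\ge1/\ln(1+1/\beta)\ge\beta$.*

#### 2. A probe with three uploads

Write $U_x=e^{-ixZ/2}$ and $X_x=U_x^\dagger XU_x=X\cos x-Y\sin x$. The inverse $U_{-x}=XU_xX$ also costs one upload.

Start a qubit in $|+\rangle$, apply $U_x$, kick with $X$, apply $U_{-x}$ twice, and kick with $X$ again. Then
$$A=s_1X_x+s_1s_2s_3X_{-x}.$$
Without flips the $Y$ components cancel, and $A|+\rangle=2\cos x\,|+\rangle$. The probe then has no quantum fluctuation at all.

With flips, $h=(\lambda+\lambda^3)\cos x$ and $A^2=2+2s_2s_3\cos2x$. Equation (2) gives
$$\frac\beta{1+\beta}=\frac{(\lambda+\lambda^3)^2}4\ge\lambda^4\ge1-8\gamma,\qquad\text{so}\qquad\beta\ge\frac1{8\gamma}-1 .$$
Applying Proposition 1 to $\lfloor r/3\rfloor$ copies, together with Eq. (1), proves the first part of the next theorem. The second part uses a probe that pools its uploads more efficiently, given in Supp. II.

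**Theorem 1.** *For $r\ge3$ and $0<\gamma\le1/20$,*
$$\Big\lfloor\frac r3\Big\rfloor\Big(\frac1{8\gamma}-1\Big)\le\alpha_r^{\rm b}\le\alpha_r\le\frac r{4\gamma}.$$
*Moreover, for every $\delta>0$ there are $r_0$ and $\gamma_0>0$ such that*
$$\alpha_r^{\rm b}\ge(1-\delta)\frac r{4\gamma}\qquad\text{for all } r\ge r_0\text{ and }0<\gamma\le\gamma_0 .$$

### C. A Square-Root Law for Two Uploads

With two uploads we measure the change of an observable. Start a qubit in $|0\rangle$ and kick with $-X$. Apply $U_{-x}$, then $e^{-i\theta Y/2}$, then $U_x$, and finally kick with $X$.

Without flips, the three gates rotate the Bloch sphere by $\theta$ about the axis $(-\sin x,\cos x,0)$. Including flips, $A=n_XX+n_YY+n_ZZ-X$ for a unit vector $n$ with
$$n_Z=s_2\sin\theta\cos x,\qquad n_X=s_1s_2\big[\cos\theta+(1-\cos\theta)\sin^2x\big].$$
Therefore $h=\lambda\sin\theta\cos x$ and $\mathbb E\|A\psi_0\|^2=2-\lambda^2(1+\cos\theta)$.

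For small $\theta$, quantum fluctuations contribute order $\theta^2$ to $1/\beta$ and flips contribute order $\gamma/\theta^2$. The choice $\cos^2(\theta/2)=1/(1+\mu)$ balances them, and Eq. (2) becomes
$$\frac\beta{1+\beta}=\frac{1-\mu}{1+\mu}. \tag{3}$$
Since $\ln\frac{1+\mu}{1-\mu}\le2\mu/\lambda^2\le5\sqrt\gamma$, Proposition 1 gives $\alpha_2^{\rm b}\ge1/(5\sqrt\gamma)$.

A frequency cutoff cannot match this bound. A GHZ state produces $\lambda^k\cos(x_1+\dots+x_k)$ with one upload per feature, so the cutoff must still be of order $\ln(1/\varepsilon)/\gamma$.

The matching surrogate is a *tensor train* $M_1(x_1)\cdots M_l(x_l)$, with the features numbered in upload order. Each $M_t$ is a matrix of trigonometric polynomials of degree at most two. The largest matrix dimension is called the *bond dimension*.

**Theorem 2.** *Let $0<\gamma\le1/20$ and $0<\varepsilon<1$. The output of every block-ordered two-upload network is within mean-square error $\varepsilon$ of a tensor train with bond dimension at most*
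$$\chi=5\,\varepsilon^{-4}\,l^{\,7\ln(1/\varepsilon)/\sqrt\gamma}.$$
*Consequently,*
$$\frac1{5\sqrt\gamma}\le\alpha_2^{\rm b}\le\frac{14}{\sqrt\gamma}.$$

The upper bound is proved in Supp. III. It does not depend on the number of qubits or on the complexity of the fixed gates.

### D. Networks of Polynomial Size

The networks in Proposition 1 contain a large random table. That proposition limits compression, but it does not separate quantum from classical cost. The same probes give a separation under a hardness assumption.

**Assumption 1.** *There are $\delta\in(0,1)$ and functions $g_n:\{0,1\}^n\to\{\pm1\}$, computable with bounded error by quantum circuits of polynomial size, with the following property. For all large $n$, every $\pm1$-valued Boolean circuit of size at most $2^{\delta n}$ has correlation at most $2^{-\delta n}$ with $g_n$ on uniform inputs.*

A hard-core bit of the elliptic-curve discrete logarithm is a natural candidate.

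**Theorem 3.** *Suppose Assumption 1 holds and a probe with at most $r$ uploads has finite ratio $\beta>1/(2\delta)$. Then, for infinitely many $l$, there is a block-ordered $r$-upload network with $\operatorname{poly}(l)$ gates whose surrogates at a suitable error $\varepsilon=2^{-\Theta(l)}$ have size $\Omega(\varepsilon^{-2\delta\beta})$. For small $\gamma$, the probes above make this $\varepsilon^{-\Omega(r/\gamma)}$ when $r\ge3$ and $\varepsilon^{-\Omega(1/\sqrt\gamma)}$ when $r=2$.*

The proof is in Supp. IV. For $r\ge3$, it excludes a cost of the form $\operatorname{poly}(\text{network size})\cdot\varepsilon^{-o(1/\gamma)}$, even after unlimited preprocessing.

## III. Conclusion and Outlook

For uniform inputs and weak axis-aligned encoding noise, frequency truncation has the optimal order of exponent once each feature may be uploaded three times. A bound with better dependence on $\gamma$ must then use further structure of the network. With two consecutive uploads, the exponent can be improved quadratically, and that improvement is optimal.

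Three questions remain open. For two uploads in arbitrary order, we know only that $1/(5\sqrt\gamma)\le\alpha_2\le1/(2\gamma)$. For fixed $r$, we have not determined the leading constant. Finally, we do not know whether the tensor train of Theorem 2 can be learned from measurements in time comparable to its size.

# Supplementary Material

## I. From Probes to Lower Bounds

### A. Accumulating many features in one pointer

A *reader* is a block-ordered $r$-upload circuit on some number $B$ of features, followed by a measurement. Its outcome $y$ is real, takes finitely many values, and satisfies $\mathbb Ey=0$ and $\mathbb Ey^2=1$. Put $u(x)=\mathbb E[y\mid x]$, and call $\kappa=\mathbb Eu^2$ the *quality* of the reader.

**Lemma 1.** *A probe with ratio $\beta$ yields, for every $\delta>0$, a reader of quality at least $\kappa_*-\delta$, where $\kappa_*=\beta/(1+\beta)$.*

*Proof.* We may assume $\delta<\kappa_*$. Add a scalar kick so that $\mathbb Eh=0$, and rescale all kicks so that $\|h\|_2=\kappa_*$. Neither step changes $\beta$. By Eq. (2), $\mathbb E\|A\psi_0\|^2=\kappa_*$. The function $\tilde h=h/\kappa_*$ has mean zero and norm one, and
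$$\mathbb E\|(A-\tilde h)\psi_0\|^2=\kappa_*-2\kappa_*+1=1-\kappa_* .$$

Write $\zeta=(x,s)$, and let $\psi_\zeta(p)$ be the final ancilla vector when the pointer has momentum $p$. Define
$$b(p)=\mathbb E\langle\psi_\zeta(p)|i\partial_p\psi_\zeta(p)\rangle\in\mathbb R,\qquad d_\zeta(p)=\big(i\partial_p-b(p)-\tilde h(x)\big)\psi_\zeta(p).$$
Then $\mathbb E\langle\psi_\zeta(p)|d_\zeta(p)\rangle=0$ for every $p$.

Let $V_\zeta$ be the whole probe without kicks. Since $i\partial_p\psi_\zeta(0)=V_\zeta A\psi_0$, we have $b(0)=0$ and $\mathbb E\|d_\zeta(0)\|^2=1-\kappa_*$. By continuity, there is $\tau>0$ such that $\mathbb E\|d_\zeta(p)\|^2\le1-\kappa_*+\delta/2$ for $|p|\le\tau$.

Give the pointer a smooth normalized wave function $\varphi$ supported in $[-\tau,\tau]$. Run the probe on $B$ features in turn, with fresh ancillas and this one pointer. The final vector is $\Psi=\varphi(p)\bigotimes_j\psi_{\zeta_j}(p)$. Put
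$$Q=\frac{i\partial_p-Bb(p)}{\sqrt B},\qquad F(x)=\frac1{\sqrt B}\sum_j\tilde h(x_j).$$
The product rule gives
$$\sqrt B\,(Q-F)\Psi=i\varphi'\bigotimes_j\psi_{\zeta_j}+\varphi\sum_jd_{\zeta_j}\otimes\bigotimes_{j'\ne j}\psi_{\zeta_{j'}} .$$
The $\zeta_j$ are independent, so different terms of the sum are orthogonal in expectation. Hence
$$\big(\mathbb E\|(Q-F)\Psi\|^2\big)^{1/2}\le\|\varphi'\|/\sqrt B+(1-\kappa_*+\delta/2)^{1/2}.$$
For large $B$, the square of the right side is at most $1-\kappa_*+\delta$.

The pointer can be made finite. At all times it stays in the span $\mathcal P$ of finitely many functions $e^{-ipc}\varphi(p)$, where $c$ is a sum of kick eigenvalues. Each kick is an isometry on the span of the vectors that can reach it, so it extends to a unitary on $\mathcal P$ and the ancillas. Compressing $Q$ to $\mathcal P$ gives a Hermitian matrix and does not increase $\|(Q-F)\Psi\|$.

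Measuring this matrix gives an outcome $y_0$ with $\mathbb E(y_0-F)^2\le1-\kappa_*+\delta$. Since $F$ has mean zero and variance one, its squared correlation with $y_0$ is at least $\kappa_*-\delta$. Let $y$ be $y_0$ standardized. Then $\mathbb Eu^2\ge(\mathbb E[uF])^2=(\mathbb E[yF])^2\ge\kappa_*-\delta$. ∎

### B. Proof of Proposition 1

We use a standard Gaussian-width argument. The hypothesis on $a$ says that $e^{-1/a}<\kappa_*$. Fix a reader on $B$ features with quality $\kappa>e^{-1/a}$.

Run $M$ readers on disjoint features, and collect their outcomes and conditional means in vectors $\mathbf y,\mathbf u\in\mathbb R^M$. Put $\hat{\mathbf y}=\mathbf y/|\mathbf y|$, or any unit vector if $\mathbf y=0$, and put $\hat{\mathbf u}=\mathbf u/\sqrt{\kappa M}$. Then $\mathbb E|\hat{\mathbf u}|^2=1$ and $\mathbb E\langle\mathbf y/\sqrt M,\hat{\mathbf u}\rangle=\sqrt\kappa$. Also,
$$\mathbb E\big|\hat{\mathbf y}-\mathbf y/\sqrt M\big|^2\le\mathbb E\big(1-|\mathbf y|^2/M\big)^2=\operatorname{Var}(y^2)/M .$$
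So there is $M_0$ such that $\mathbb E\langle\hat{\mathbf y},\hat{\mathbf u}\rangle\ge e^{-1/(2a)}$ for all $M\ge M_0$.

Set $C=2BM_0$ and $M=\lfloor l/(kB)\rfloor$, and form $k$ disjoint groups of $M$ readers. Let $\Gamma\in(\mathbb R^M)^{\otimes k}$ have independent standard Gaussian entries. Define
$$f_\Gamma(x)=\mathbb E\big[\operatorname{sgn}\langle\Gamma,\hat{\mathbf y}_1\otimes\cdots\otimes\hat{\mathbf y}_k\rangle\,\big|\,x\big],\qquad q_\Gamma(x)=\langle\Gamma,\hat{\mathbf u}_1\otimes\cdots\otimes\hat{\mathbf u}_k\rangle .$$
Each $f_\Gamma$ is the output of a block-ordered $r$-upload network.

For a unit vector $v$ and any vector $w$, we have $\mathbb E_\Gamma[\operatorname{sgn}\langle\Gamma,v\rangle\,\langle\Gamma,w\rangle]=\sqrt{2/\pi}\,\langle v,w\rangle$. The groups are independent, so the choice of $k$ gives
$$\mathbb E_\Gamma\langle f_\Gamma,q_\Gamma\rangle\ge\sqrt{2/\pi}\;e^{-k/(2a)}\ge\tfrac32\sqrt\varepsilon. \tag{S1}$$

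The $M^k$ entries of $\hat{\mathbf u}_1\otimes\cdots\otimes\hat{\mathbf u}_k$ are orthogonal functions of squared norm $M^{-k}$. Thus $\mathbb E_\Gamma\|q_\Gamma\|_2^2=1$. For any fixed $\tilde f$ with $|\tilde f|\le1$, the variable $\langle\tilde f,q_\Gamma\rangle$ is a centered Gaussian of variance at most $M^{-k}$.

Suppose a finite family $\mathcal C$ of such functions approximates every $f_\Gamma$ to error $\varepsilon$. The Cauchy–Schwarz inequality and the usual bound on a maximum of Gaussians give
$$\mathbb E_\Gamma\langle f_\Gamma,q_\Gamma\rangle\le\sqrt\varepsilon+\sqrt{2M^{-k}\ln|\mathcal C|}.$$
Comparison with Eq. (S1) yields $\ln|\mathcal C|\ge\varepsilon M^k/8$. There are $S^{O(S)}$ surrogates of size at most $S$, and $M\ge l/(Ck)$. This proves the size bound.

For fixed $\varepsilon$, it follows that $\liminf_{l\to\infty}\ln S/\ln l\ge k$. Now let $\varepsilon\to0$, and then let $a\to1/\ln(1+1/\beta)$. ∎

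## II. The Leading Constant in Theorem 1

### A. Pooled uploads

We combine $n$ noisy uploads into one cleaner rotation, in the spirit of purification by symmetrization [19].

Let $n$ be even, and let $N$ be an ancilla observable with integer eigenvalues $m$ satisfying $|m|<n/2$. On a fresh $n$-qubit register, let $\mathsf d_m$ be the uniform superposition of the basis states with $\frac12\sum_iZ_i=m$. Then
$$Z_i\mathsf d_m=\frac{2m}n\,\mathsf d_m+\sqrt{1-4m^2/n^2}\;\mathsf e_{i,m},$$
where $\mathsf e_{i,m}$ is a unit vector orthogonal to $\mathsf d_m$.

Summing over $i$ gives $\sum_i\mathsf e_{i,m}=0$. By symmetry, $\langle\mathsf e_{i,m}|\mathsf e_{j,m}\rangle=-1/(n-1)$ for $i\ne j$. These inner products do not depend on $m$. So some unitary $W_m$ maps $\mathsf d_m$ to $\mathsf d_0$ and every $\mathsf e_{i,m}$ to $\mathsf e_{i,0}$.

Start the register in $\mathsf d_0$. Apply $W_m^\dagger$ controlled on $N=m$, apply $U_x$ to each of the $n$ qubits, and apply the controlled $W_m$. Without flips, this implements $e^{-ixN}$ on the ancilla. With one flip, at position $i$, it implements the isometry $e^{-ixN}\mathcal I$, where
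$$\mathcal I=I\otimes\mathsf e_{i,0}+\frac{2N}n\otimes\mathsf d_0+O\big(\|N\|^2/n^2\big). \tag{S2}$$

### B. The probe

Let $R$ be even, and start $R$ qubits in $\psi=|+\rangle^{\otimes R}$. Put
$$J=\tfrac12\sum_cZ_c,\qquad\bar X=\tfrac1R\sum_cX_c,\qquad\bar X_x=e^{ixJ}\bar Xe^{-ixJ}.$$
Apply a pooled upload with $N=J$ and size $n_1$, and kick with $\bar X$. Then apply a pooled upload with $N=-2J$ and size $n_2$, and kick with $\bar X$. Both sizes are even and exceed $2R$.

For each $x$, the scalar $h(x)$ minimizes $\mathbb E_s\|(A-h)\psi_0\|^2$. So the denominator of $\beta$ is at most $\mathbb E\Delta^2$, where $\Delta=\|(A-2\cos x)\psi_0\|$. There are four cases.

1. *No flip.* Since $\bar X_x+\bar X_{-x}=2\cos x\,\bar X$ and $\bar X\psi=\psi$, we have $\Delta=0$.

2. *One flip, in the first pool.* Here $\Delta=\|2\cos x\,(\bar X-1)\mathcal I\psi\|$. We have $(\bar X-1)J\psi=-(2/R)J\psi$ and $\|J\psi\|^2=R/4$. Equation (S2) gives
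$$\mathbb E_x\Delta^2=\frac8{Rn_1^2}+O_R(n_1^{-3}).$$

3. *One flip, in the second pool.* Here
$$\Delta=\|(\bar X_{-x}\mathcal I+\mathcal I\bar X_x-2\cos x\,\mathcal I)\psi\|=\|(\bar X_{-x}\mathcal I-\mathcal I\bar X_{-x})\psi\|.$$
We have $i[J,\bar X_x]=\bar X_{x+\pi/2}$ and $\|\bar X_x\psi\|^2=\cos^2x+R^{-1}\sin^2x$. Equation (S2) gives
$$\mathbb E_x\Delta^2=\frac{8(1+1/R)}{n_2^2}+O_R(n_2^{-3}).$$

4. *Several flips.* This has probability $O_{n_1,n_2}(\gamma^2)$, and always $\Delta\le4$.

Take $R=K^2$, $n_1=n$ and $n_2=Kn$, with $K$ even. The probe uses $r_*=(K+1)n$ uploads. Each single-flip pattern has probability at most $\gamma$, so
$$\mathbb E\Delta^2\le\frac{8\gamma}{r_*}\Big[1+O(1/K)+O_K(1/n)+O_{K,n}(\gamma)\Big].$$
Also $h=2\cos x+O_{K,n}(\gamma)$, so $\operatorname{Var}h=2+O_{K,n}(\gamma)$.

Choose first $K$, then $n$, and then $\gamma_0$, so that $\beta\ge(1-\delta/2)\,r_*/(4\gamma)$ for all $\gamma\le\gamma_0$. For $r\ge r_0:=2r_*/\delta$, the probe made of $\lfloor r/r_*\rfloor$ copies has ratio at least $(1-\delta)\,r/(4\gamma)$. Proposition 1 completes the proof of Theorem 1. ∎

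## III. The Upper Bound in Theorem 2

Dilate all fixed channels to unitaries, and add idle uploads so that every feature is uploaded exactly twice. The network is then a fixed state $\rho_0$ followed by channels $\Lambda_{1,x_1},\dots,\Lambda_{l,x_l}$, which we call blocks. Let $\rho_t(x_{\le t})$ be the state after $t$ blocks, and put $\bar\rho_t=\mathbb E\rho_t$.

### A. Hypercontractivity

Put $q=2+\mu/\pi$. We use Weissler's hypercontractive inequality for the Poisson kernel on the circle [21] in the following form. For $q\ge2$ and every trigonometric polynomial $\phi=\sum_k\phi_ke^{ikx}$,
$$\|\phi\|_q^2\le\sum_k(q-1)^{|k|}|\phi_k|^2. \tag{S3}$$

**Lemma 2.** *Let $\Lambda_x$ be one block and $\bar\Lambda=\mathbb E_x\Lambda_x$. For every state $\rho$ and Hermitian $O$, the function $\phi(x)=\operatorname{Tr}[O\Lambda_x(\rho)]$ satisfies*
$$\|\phi\|_q\le\operatorname{Tr}\Big[\rho\sqrt{\bar\Lambda^\dagger(O^2)}\Big].$$

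The proof combines the freedom of Kraus representations, as used in metrology [14], with Stein's interpolation method [20].

*Proof.* **Kraus operators.** Up to a phase, an upload with its flip is $\Pi_0+se^{ix}\Pi_1$, where $\Pi_0,\Pi_1$ are complementary projections. Let $\Pi'_0,\Pi'_1$ belong to the second upload, and let $W,W'$ be the fixed unitaries that follow the two uploads. Set $K_{ab}=W'\Pi'_bW\Pi_a$. The block applies
$$K_{00}+e^{ix}(s_1K_{10}+s_2K_{01})+s_1s_2e^{2ix}K_{11}.$$
These operators satisfy
$$K_{ab}^\dagger K_{a'b'}=0\quad(b\ne b'),\qquad K_{00}^\dagger K_{10}=-K_{01}^\dagger K_{11}. \tag{S4}$$

Define
$$L_0=K_{00},\quad L_1=\lambda(K_{10}+K_{01}),\quad L_2=K_{11},\quad L_3=\mu K_{01},\quad L_4=\mu K_{10}.$$
Averaging over the flips gives
$$\Lambda_x^\dagger(O)=\sum_{i=0}^4L_i^\dagger OL_i+\Big[e^{ix}\big(L_0^\dagger OL_1+L_1^\dagger OL_2\big)+\lambda^2e^{2ix}L_0^\dagger OL_2+\text{h.c.}\Big].$$
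In particular, $L=\sum_i|i\rangle\otimes L_i$ is an isometry.

For $w_0\in\mathbb R$ and $w_1,w_2\in\mathbb C$, define two $5\times5$ matrices acting on the first factor:
$$C=w_1\big(|0\rangle\langle1|+|1\rangle\langle2|\big)+\lambda^2w_2|0\rangle\langle2|+\text{h.c.},$$
$$D=\tfrac12\big(\bar w_1|3\rangle\langle0|+w_1|4\rangle\langle2|-w_1|0\rangle\langle3|-\bar w_1|2\rangle\langle4|\big).$$
Here $C$ is Hermitian and $D$ is anti-Hermitian. The operator $T=L^\dagger((w_0+C)\otimes O)L$ satisfies
$$\operatorname{Tr}[\rho T]=w_0\phi_0+2\operatorname{Re}(w_1\phi_1+w_2\phi_2). \tag{S5}$$

**A norm bound.** We claim that, for $|\xi|=1$ and $\operatorname{Re}\xi\ge0$,
$$\|(w_0+C+\xi D)L\|^2\le w_0^2+(2-\mu\operatorname{Re}\xi)|w_1|^2+\tfrac32|w_2|^2. \tag{S6}$$

By Eq. (S4), $L^\dagger CL=L^\dagger DL=0$. So the left side equals $w_0^2+\|(C+\xi D)L\|^2$. Put $\nu=\lambda-\xi\mu/2$ and $v=\lambda^2w_2$. The five components of $(C+\xi D)L$ are
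$$\begin{gathered}w_1(\lambda K_{10}+\nu K_{01})+vK_{11},\qquad \bar w_1K_{00}+w_1K_{11},\\ \bar w_1(\nu K_{10}+\lambda K_{01})+\bar vK_{00},\qquad\tfrac\xi2\bar w_1K_{00},\qquad\tfrac\xi2w_1K_{11}.\end{gathered}$$

Let $E=K_{00}^\dagger K_{00}+K_{11}^\dagger K_{11}$, so that $I-E=K_{10}^\dagger K_{10}+K_{01}^\dagger K_{01}$. Multiply each component on the left by its adjoint and sum. By Eq. (S4), the result is
$$|w_1|^2\Big[(\lambda^2+|\nu|^2)(I-E)+\tfrac54E\Big]+|v|^2E+\Big[\bar w_1v(\nu-\bar\nu)K_{00}^\dagger K_{10}+\text{h.c.}\Big].$$
The last bracket is block off-diagonal with respect to $\Pi_0,\Pi_1$. Its norm is therefore at most
$$\mu|w_1||w_2|\le\tfrac12\mu^2|w_1|^2+\tfrac12|w_2|^2 .$$
Since $\lambda+\mu\ge1$ and $\mu\le1/2$,
$$\lambda^2+|\nu|^2+\tfrac12\mu^2=2-\lambda\mu\operatorname{Re}\xi-\tfrac54\mu^2\le2-\mu\operatorname{Re}\xi,\qquad\tfrac54+\tfrac12\mu^2\le2-\mu\operatorname{Re}\xi .$$
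This proves Eq. (S6). The gain is linear in $\mu$, which is the origin of the square root.

**Interpolation.** For $\tau>0$ let $N=\bar\Lambda^\dagger(O^2)+\tau I$, so that $\|(I\otimes O)LN^{-1/2}\|\le1$.

The function $\xi(z)=\tan\frac{\pi(1-2z)}4$ maps the strip $0<\operatorname{Re}z<1$ conformally onto the unit disc. It sends $1/2$ to $0$. It sends the line $\operatorname{Re}z=0$ to the right half of the circle and the line $\operatorname{Re}z=1$ to the left half. Consider the bounded analytic function
$$\Phi(z)=N^{(z-1)/2}\,L^\dagger\big((w_0+C+\xi(z)D)\otimes O\big)L\,N^{-z/2}.$$

On $\operatorname{Re}z=0$, its norm is at most $\|(w_0+C+\xi D)L\|$. On $\operatorname{Re}z=1$, taking adjoints bounds its norm by $\|(w_0+C-\bar\xi D)L\|$. So Eq. (S6) applies on both lines, with $|\operatorname{Re}\xi|$ in place of $\operatorname{Re}\xi$.

Viewed as a function of $\xi$, the value $\Phi(1/2)$ is the mean of the boundary values over the circle. The mean of $|\operatorname{Re}\xi|$ is $2/\pi$. Therefore
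$$\|N^{-1/4}TN^{-1/4}\|^2\le\Theta^2:=w_0^2+2\big(1-\tfrac\mu\pi\big)|w_1|^2+\tfrac32|w_2|^2 ,$$
and so $T\le\Theta\sqrt N$.

Insert this in Eq. (S5), let $\tau\to0$, and optimize over $w_0,w_1,w_2$:
$$\phi_0^2+\frac{2|\phi_1|^2}{1-\mu/\pi}+\frac43\cdot2|\phi_2|^2\le\Big(\operatorname{Tr}\Big[\rho\sqrt{\bar\Lambda^\dagger(O^2)}\Big]\Big)^2 .$$
We have $q-1\le(1-\mu/\pi)^{-1}$. Also $(q-1)^2\le4/3$, because $\mu<0.44$. Equation (S3) now gives the lemma. ∎

To iterate, fix $t$ and set $O_t=O$ and $O_{j-1}=[\bar\Lambda_j^\dagger(O_j^2)]^{1/2}$. For each $x_{<j}$, Lemma 2 gives
$$\mathbb E_{x_j}\big|\operatorname{Tr}[\rho_jO_j]\big|^q\le\big|\operatorname{Tr}[\rho_{j-1}O_{j-1}]\big|^q .$$
Moreover, $(\operatorname{Tr}[\rho_0O_0])^2\le\operatorname{Tr}[\rho_0O_0^2]=\operatorname{Tr}[\bar\rho_tO^2]$. Hence
$$\big\|\operatorname{Tr}[\rho_t(\cdot)O]\big\|_q^2\le\operatorname{Tr}[\bar\rho_tO^2]. \tag{S7}$$

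### B. Few observables have a large response

We pass from hypercontractivity to a count of eigenvalues, as is done for Markov chains [22].

**Lemma 3.** *For each $t\le l$ there are at most $\chi$ real linear functionals on Hermitian matrices such that, whenever they all vanish on $O$,*
$$\big\|\operatorname{Tr}[\rho_t(\cdot)O]\big\|_2^2\le\varepsilon\operatorname{Tr}[\bar\rho_tO^2].$$

*Proof.* Drop the index $t$. Take inverses on the support of $\bar\rho$, which contains the support of every $\rho(x)$. On Hermitian matrices with the Hilbert–Schmidt norm, define
$$(\mathcal TH)(x)=\operatorname{Tr}[\rho(x)\bar\rho^{-1/4}H\bar\rho^{-1/4}].$$

The positive semidefinite operator $G=\mathcal T\mathcal T^*$ has kernel $\operatorname{Tr}[\rho(x)\mathsf M(x')]$, where $\mathsf M(x')=\bar\rho^{-1/2}\rho(x')\bar\rho^{-1/2}$ is the pretty good measurement. This kernel is symmetric and nonnegative, and it integrates to one. So $G$ is a contraction on every $L^p$.

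For real $g$, we have $Gg=\operatorname{Tr}[\rho(\cdot)O_g]$ with $O_g=\mathbb E[g\mathsf M]$. The Kadison–Schwarz inequality gives $O_g^2\le\mathbb E[g^2\mathsf M]$, and so $\operatorname{Tr}[\bar\rho O_g^2]\le\|g\|_2^2$. Equation (S7) yields $\|G\|_{2\to q}\le1$.

The range of $G$ consists of trigonometric polynomials with at most $5^l$ modes, so $\|G\|_{2\to\infty}\le5^{l/2}$. Both bounds also hold for complex functions, because the kernel is nonnegative. Riesz–Thorin interpolation with $\|G\|_{\infty\to\infty}\le1$ gives
$$\|G\|_{p\to pq/2}\le1,\qquad\|G\|_{p\to\infty}\le5^{l/p}\qquad(p\ge2).$$

Let $k=\lceil\ln l/\ln(q/2)\rceil$. Apply the first bound $k$ times and the second bound once. This gives $\|G^{k+1}\|_{2\to\infty}\le\sqrt5$, and hence $\operatorname{Tr}G^{2k+2}\le5$. So $G$ has at most $5\varepsilon^{-2k-2}$ eigenvalues above $\varepsilon$. This number is at most $\chi$, since
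$$\frac2{\ln(q/2)}\le\frac{4\pi}\mu+1\le\frac7{\sqrt\gamma}.$$

Let $H_i$ be the corresponding right singular vectors of $\mathcal T$, and take the functionals $O\mapsto\operatorname{Tr}[H_i\bar\rho^{1/4}O\bar\rho^{1/4}]$. If they all vanish on $O$, then
$$\big\|\operatorname{Tr}[\rho(\cdot)O]\big\|_2^2\le\varepsilon\operatorname{Tr}[O\bar\rho^{1/2}O\bar\rho^{1/2}]\le\varepsilon\operatorname{Tr}[\bar\rho O^2].\qquad∎$$

### C. Construction of the tensor train

We use nested projections, as in the tensor-train singular value decomposition [23]. They are chosen so that the errors telescope.

For a Hermitian-valued function $A(x_{>t})$, put $\|A\|_{(t)}^2=\mathbb E\operatorname{Tr}[\bar\rho_tA^2]$. Start with $A_l=O$.

Given $A_t$, apply each functional of Lemma 3 to it. This gives at most $\chi$ real functions of $x_{>t}$. Let $\mathcal V_t$ be their span, and let $P_t$ be the orthogonal projection onto $\mathcal V_t$ in the variables $x_{>t}$. It acts entrywise on matrices. Define
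$$A_{t-1}=\Lambda_{t,x_t}^\dagger(P_tA_t),\qquad f_t=\operatorname{Tr}[\rho_tA_t].$$
Then $f_l=f$ and $f_{t-1}=P_tf_t$.

All the functionals vanish on $A_t-P_tA_t$, for every $x_{>t}$. Lemma 3 and Pythagoras' theorem give
$$\|f_t-f_{t-1}\|_2^2\le\varepsilon\big(\|A_t\|_{(t)}^2-\|P_tA_t\|_{(t)}^2\big)\le\varepsilon\big(\|A_t\|_{(t)}^2-\|A_{t-1}\|_{(t-1)}^2\big). \tag{S8}$$
The second step uses $\Lambda^\dagger(A)^2\le\Lambda^\dagger(A^2)$.

Let $\mathcal F$ be the real trigonometric polynomials of degree at most two in one variable. The entries of $A_{t-1}$ have real and imaginary parts in $\mathcal F\otimes\mathcal V_t$. Hence
$$\mathcal V_{t-1}\subseteq\mathcal F\otimes\mathcal V_t,\qquad f_0\in\mathcal F\otimes\mathcal V_1. \tag{S9}$$
So the projections $P_t$ are nested on $L^2(\mathbb T^l)$, and the differences $f_t-f_{t-1}$ are mutually orthogonal. Summing Eq. (S8) gives
$$\|f-f_0\|_2^2\le\varepsilon\operatorname{Tr}[\bar\rho_lO^2]\le\varepsilon .$$

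Choose orthonormal bases of the spaces $\mathcal V_t$. Equation (S9) then writes $f_0$ as a tensor train of bond dimension at most $\chi$. Every matrix entry has $L^2$ norm at most one, and hence absolute value at most $\sqrt5$.

To obtain a surrogate, apply this construction with $\varepsilon/4$ in place of $\varepsilon$. Evaluate the product with $O(l\ln(5\chi)+\ln(1/\varepsilon))$ bits of precision, and clip the result to $[-1,1]$. The resulting circuit has size $\chi^2\operatorname{poly}(l,\ln\chi)$ and error at most $\varepsilon$. Therefore $\alpha_2^{\rm b}\le14/\sqrt\gamma$. ∎

## IV. Proof of Theorem 3

Put $\vartheta=1/(2\beta)<\delta$. We have $(1-\kappa_*)/(1+\kappa_*)=1/(1+2\beta)<\vartheta$. So Lemma 1 provides a reader whose quality satisfies $(1-\kappa)/(1+\kappa)<\vartheta$.

**A reproducible label.** We use the maximum-coordinate rule from locality-sensitive hashing [24].

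Two independent runs of the reader on the same input have covariance $\kappa$. Sum $K$ readers on disjoint features and divide by $\sqrt K$. As $K\to\infty$, the values of this sum in the two runs converge in law to standard Gaussians $(z,z')$ with correlation $\kappa$.

Form $M=2^m$ such sums on disjoint features. Let the label $b\in\{0,1\}^m$ be the index of the largest sum, with ties broken at random. By symmetry, $b$ is uniform.

Let $t=\sqrt{2\ln(4M)}$. The two runs give the same label if one sum exceeds $t$ in both runs and no other sum exceeds $t$ in either. In the Gaussian limit,
$$\Pr[z>t]\le\frac1{4M},\qquad\Pr[z>t,\ z'>t]\ge e^{-t^2/(1+\kappa)-O(t)} .$$
So this event has limiting probability at least $M^{-(1-\kappa)/(1+\kappa)-o(1)}$. Fix $M$, and then $K$, so that the labels agree with probability at least $M^{-\vartheta}$. The circuit that produces one label now has constant size.

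**The network.** Run $k$ copies of this circuit on disjoint groups of features. They produce a uniform string $b$ of $n=km=\Theta(l)$ bits. For $a\in\{0,1\}^n$, put
$$f_a(x)=\mathbb E\big[g_n(b)(-1)^{a\cdot b}\,\big|\,x\big].$$
Averaging over $a$ gives
$$\mathbb E_a\|f_a\|_2^2=\mathbb E_x\sum_b\Pr[b\mid x]^2\ge2^{-\vartheta n}.$$
Fix $a$ with $\|f_a\|_2^2\ge2^{-\vartheta n}$. After amplifying the quantum circuit for $g_n$, a network of polynomial size computes $f_a$ to uniform accuracy $2^{-n}$.

**The reduction.** Let $\varepsilon=2^{-\vartheta n}/16$, and let $\tilde f$ be a surrogate of this network with size $S$ and error at most $\varepsilon$. For large $n$ we have $\|\tilde f-f_a\|_2\le\|f_a\|_2/2$. Therefore
$$\mathbb E\big[g_n(b)(-1)^{a\cdot b}\tilde f(x)\big]=\langle f_a,\tilde f\rangle\ge2^{-\vartheta n-1}. \tag{S10}$$

Conditioned on $b$, the groups of features are independent, and each depends only on its own label. For every group and every label value, draw one point from the corresponding conditional law. This defines a random map $b\mapsto x(b)$ under which $(b,x(b))$ has the law used in Eq. (S10).

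Also draw $\tau$ uniformly from $[-1,1]$, so that $\mathbb E_\tau\operatorname{sgn}(\tilde f-\tau)=\tilde f$. For some fixed outcome of these draws, the function
$$b\mapsto(-1)^{a\cdot b}\operatorname{sgn}\big(\tilde f(x(b))-\tau\big)$$
has correlation at least $2^{-\vartheta n-1}$ with $g_n$. For large $n$, this exceeds $2^{-\delta n}$.

Each digit of $x(b)$ depends on only $m$ bits of $b$, so the function has a Boolean circuit of size $O(S+n)$. Assumption 1 forces
$$S=\Omega(2^{\delta n})=\Omega(\varepsilon^{-2\delta\beta}).$$

Finally, Section II B supplies probes with $\beta=\Omega(r/\gamma)$ for $r\ge3$. Equation (3) gives $\beta=(1-\mu)/(2\mu)=\Omega(\gamma^{-1/2})$ for $r=2$. ∎
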